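# Minimax conformal model selection for out-of-distribution testing with labeled outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many labeled outliers a conformal out-of-distribution test needs to compete with an oracle that knows the best of $M$ pre-trained models. With $n_0$ calibration inliers and significance level $k/(n_0+1)$, the answer for fixed $k$ is polynomial in $M$. When the best model separates the classes perfectly, we characterize the minimax power exactly, for all sample sizes, and attain it with a small linear program. As $M$ grows, reaching a small type-II error $\epsilon$ takes asymptotically $(k!M)^{1/k}/((k+1)\epsilon)$ labeled outliers. For arbitrary i.i.d. data with $n_1$ labeled outliers, we construct a tuning-free conformal p-value whose type-II error is at most $M^{1/k+o(1)}$ times the sum of $1/(n_1+1)$ and the oracle's error at the same level. The exponent $1/k$ cannot be improved, even if the outlier distribution is known.

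## 1 Introduction

### 1.1 Conformal testing with a toolbox of models

This paper studies the power of distribution-free outlier tests when the analyst does not know which model to trust. Any fixed model gives a valid conformal p-value, obtained by ranking the score of a test point among those of $n_0$ hold-out inliers [1, 2]. The power of this p-value, however, can change drastically from one model to another.

Liang, Sesia and Sun [3] showed that labeled outliers can guide the choice. Their integrative p-values select from a toolbox of models by a criterion that treats the test point and the calibration inliers symmetrically. The result is valid for a toolbox of any size. They compare it empirically with an *imaginary oracle*, which computes standard conformal p-values using the best model, and they often find little loss. Their power analysis does not cover the selection step.

We ask how close any valid method can come to that oracle, and how many labeled outliers it needs to get there.

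### 1.2 Labeled outliers: how many are enough?

Choosing among $M$ models usually costs a factor $\log M$ in sample size. That rule assumes the false positive rates of all models can be estimated accurately relative to the significance level. Outlier tests often operate where this is impossible. For example, if the Benjamini–Hochberg procedure at level 10% reports 1% of the test points, its p-value threshold is $0.001$. With $n_0=1999$, this is $k/(n_0+1)$ for $k=2$.

A simple example shows the difficulty. Suppose the data contain $b+k$ ambiguous points, exactly $k$ of which are inliers. The toolbox has one model for each of the $M=\binom{b+k}{k}$ possibilities, so one model is perfect. The test point is drawn at random from $n_1+1$ outliers, and the other $n_1$ are labeled. If it is one of the $b$ ambiguous outliers, then $k+1$ ambiguous points remain outside the labeled outlier set. A valid test can reject only $k$ of them on average. Its worst-case type-II error is therefore at least
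$$\frac{b}{(k+1)(n_1+1)},\qquad b\approx (k!M)^{1/k}.$$

We prove that this is exactly the worst case if $k=1$, or if $M$ is large compared to $k$. For instance, with $k=1$ and 100 models, one of them perfect, guaranteeing 95% power takes exactly 989 labeled outliers. We then show that the factor $M^{1/k}$ also governs the comparison with an imperfect oracle.

### 1.3 Outline of this paper

Section 2 solves the minimax problem for a perfect oracle. Section 3 gives a new p-value with an oracle inequality for arbitrary distributions, followed by lower bounds for independent data. Section 4 discusses remaining questions. All proofs are in Appendix A1.

### 1.4 Related work

Several methods besides [3] preserve conformal validity after a data-driven choice of score [4, 5]. For prediction sets, Yang and Kuchibhotla [6] select among $M$ models either by splitting the data further or by accepting a coverage slack of order $\sqrt{\log M/n_0}$. Liang, Zhu and Barber [7] remove this slack and prove asymptotic optimality under regularity conditions. In Neyman–Pearson classification, Kalan and Kpotufe [8] obtain minimax rates when the inlier distribution is known or some slack is allowed in the type-I error. We require exact validity at levels much smaller than such slacks. We are not aware of earlier minimax results for conformal model selection in this regime.

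Our linear program is an asymmetric relative of the one-inclusion strategy of Haussler, Littlestone and Warmuth [9]. Trade-offs between false positives and false negatives were studied in online learning by Helmbold, Littlestone and Long [10]. In that setting, a biased vote among $M$ hypotheses already suggests the scale $M^{1/k}$. Our lower bounds use the familiar view of conformal inference as permutation testing; see [11].

The combinatorial part relies on shifting [12] and on Lovász's form of the Kruskal–Katona theorem [13]. It is related to the partial shadow problem of Bollobás and Eccles [14–16], which counts the sets whose degree exceeds a threshold. We need instead the total amount by which the degrees exceed it.

The p-value in Section 3 combines three existing ideas: sequentially determined statistically equivalent blocks [17], harmonic means of p-values [18], and fixed-share weight updates [19].

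## 2 Competing with a perfect oracle

### 2.1 Review of conformal tests

The toolbox consists of pre-trained score functions $s_1,\dots,s_M$, with low scores suggesting an outlier. We identify each observation with its score vector in $\mathbb R^M$. Access to raw features would not help in the worst case, because the features may be the scores themselves. Ties are broken by an independent uniform variable attached to each observation.

The data are a list $\mathcal D_0$ of $n_0$ calibration inliers, a list $\mathcal D_1$ of $n_1$ calibration outliers, and a test point $X$. Throughout,
$$r=n_1+1,\qquad N=n_0+r,\qquad \alpha_k=\frac{k}{n_0+1}\quad(1\le k\le n_0).$$
We write $B+x$ and $B-x$ for adding an element to a set and removing one from it.

A possibly randomized test is *valid at level $\alpha_k$* if it rejects with probability at most $\alpha_k$ whenever the entries of $(\mathcal D_0,X)$ are exchangeable given $\mathcal D_1$. This is the type of guarantee established in [3]. An example is the test that rejects if $\hat u^m\le\alpha_k$, where
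$$\hat u^m=\frac{1+|\{z\in\mathcal D_0: s_m(z)<s_m(X)\}|}{n_0+1}$$
is the standard conformal p-value of model $m$.

Under the alternative, the entries of $(\mathcal D_1,X)$ are exchangeable given $\mathcal D_0$. The oracle's type-II error is
$$\beta_k^*=\min_{m}\mathbb P[\hat u^m>\alpha_k].$$
An alternative is *separable* if, for some $m$, the score $s_m$ is almost surely smaller at every point of $(\mathcal D_1,X)$ than at every point of $\mathcal D_0$. The oracle then has full power at every level $\alpha_k$. The cost of not knowing its model is
$$\mathcal R_k=\inf_{\text{tests valid at level }\alpha_k}\ \sup_{\text{separable alternatives}}\mathbb P[\text{the test does not reject}].$$

### 2.2 The minimax test

If we pool all $N$ observations and forget their labels, each model proposes a set of $r$ outliers. Under a separable alternative, one proposal is correct. The following test divides the type-I error budget among the proposals.

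**Algorithm 1: Minimax conformal test**

1. **Input:** $\mathcal D_0$, $\mathcal D_1$, $X$ and $k$.
2. Pool the observations into an unordered set $Z$. Let $T_m$ contain the $r$ points with the lowest values of $s_m$, and let $\mathcal F$ be the family of distinct sets $T_m$.
3. Using a rule that depends only on $Z$, choose $w(T,x)\in[0,1]$, for $x\in T\in\mathcal F$, to minimize
$$\max_{T\in\mathcal F}\sum_{x\in T}\big(1-w(T,x)\big)$$
subject to
$$\sum_{x\notin B:\ B+x\in\mathcal F}w(B+x,x)\le k\quad\text{for every }B\subset Z\text{ with }|B|=n_1.\tag{1}$$
4. **Output:** if $\mathcal D_1+X\in\mathcal F$, reject with probability $w(\mathcal D_1+X,X)$. Otherwise, do not reject.

One can set $w(T,x)=1$ unless $T-x$ lies in another member of $\mathcal F$. The linear program thus has at most $M(M-1)$ nontrivial weights.

To describe its performance, let $\mathcal Y$ be the set of integer sequences $r\ge\lambda_1\ge\dots\ge\lambda_{n_0}\ge0$, with the convention $\lambda_j=0$ for $j>n_0$. These are the Young diagrams that fit in an $n_0\times r$ box. An *ideal* is a nonempty subset of $\mathcal Y$ that is closed under coordinatewise decrease within $\mathcal Y$. Define
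$$\Lambda_k=\max\Big\{\frac1{|I|}\sum_{\lambda\in I}\lambda_k:\ I\text{ is an ideal},\ |I|\le M\Big\}.$$

**Theorem 1.** *For all $M\ge1$, $n_1\ge0$ and $1\le k\le n_0$,*
$$\mathcal R_k=\frac{\Lambda_k}{n_1+1}.$$
*Algorithm 1 is valid at level $\alpha_k$ and attains this value.*

### 2.3 The required number of labeled outliers

We now evaluate $\Lambda_k$. For real $x\ge1$, let $b_j(x)\ge0$ solve $\binom{b+j}{j}=x$. Since $\binom{b+j}{j}=\prod_{i=1}^j(1+b/i)$,
$$b_j(x)\le j(x^{1/j}-1),\qquad b_j(x)\sim(j!\,x)^{1/j}\quad\text{as }x\to\infty.\tag{2}$$
The ideals consisting of all diagrams inside a rectangle give the benchmark
$$\Lambda_k^{\square}=\max\Big\{b\Big(1-\frac{k}{a+1}\Big):\ a,b\in\mathbb Z,\ k\le a\le n_0,\ 0\le b\le r,\ \binom{a+b}{a}\le M\Big\}.$$

**Theorem 2.**

*(a) For all parameter values, $\Lambda_k^\square\le\Lambda_k\le(4+2\log k)\Lambda_k^\square$ and $\Lambda_k\le b_k(M)$.*

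*(b) There is a threshold $M_0(k)$, with $M_0(1)=1$, such that for $M\ge M_0(k)$,*
$$\frac{\min\{r,\lfloor b_k(M)\rfloor\}}{(k+1)(n_1+1)}\le\mathcal R_k\le\frac{b_k(M)}{(k+1)(n_1+1)}.$$
*The bounds coincide if $M=\binom{b+k}{k}$ for an integer $b\le r$. In particular,*
$$\mathcal R_1=\frac{M-1}{2(n_1+1)}\qquad\text{whenever }M\le n_1+2.$$

*(c) Fix $k$ and a non-integer $\gamma>0$. If $n_1\to\infty$, $\log M/\log n_1\to\gamma$ and $n_0\ge\max\{k,\gamma\}$, then the minimax power satisfies*
$$1-\mathcal R_k\to\min\Big\{1,\frac{k}{\lceil\gamma\rceil}\Big\}.$$

Part (b) answers the question in Section 1.2. For fixed $k$ and $0<\epsilon<1/(k+1)$, the smallest number of labeled outliers that guarantees power $1-\epsilon$ is
$$n_1\sim\frac{(k!\,M)^{1/k}}{(k+1)\,\epsilon}\qquad\text{as }M\to\infty.$$

Part (c) shows that power falls in steps as the toolbox grows. The oracle has full power at level $1/(n_0+1)$. Without its knowledge, power tending to one can be guaranteed only by multiplying that level by $\lceil\gamma\rceil$.

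## 3 Competing with an imperfect oracle

### 3.1 Conformal p-values with sequential re-weighting

Algorithm 1 is designed for one level and for separable data. We next construct a single p-value that applies to all levels and distributions. Its ingredients are
$$v_m(z)=\frac{1+|\{z'\in\mathcal D_1:s_m(z')>s_m(z)\}|}{n_1+1}.$$
This is the outlier-calibrated p-value $\hat u_1$ of [3], applied to the score $-s_m$. It is small when model $m$ indicates that $z$ is not an outlier.

We remove points from $\mathcal D_0+X$ one at a time, starting with the one that looks most like an outlier. After each removal, we treat the removed point as an inlier and move weight to the models that recognized it as one. An inlier that fools most models is then very informative about which model is best, and this limits how many such inliers can precede $X$.

**Algorithm 2: Sequentially re-weighted conformal p-value**

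1. **Input:** $\mathcal D_0$, $\mathcal D_1$ and $X$. Set $\pi^1_m=1/M$ for all $m$.
2. For $i=1,2,\dots$, until $X$ is removed:
   - Define $h_i(z)=\big(\sum_m\pi^i_m/v_m(z)\big)^{-1}$.
   - Remove the remaining point $z_i$ of $\mathcal D_0+X$ with the largest $h_i$, breaking ties with the attached uniform variables.
   - Update the weights:
   $$\pi^{i+1}_m=\frac12\,\pi^i_m\frac{h_i(z_i)}{v_m(z_i)}+\frac1{2M}.$$
3. **Output:** $\hat u=i/(n_0+1)$, where $z_i=X$.

In the rest of this section, an *i.i.d. alternative* means that all observations are independent, the inliers have law $P_0$, and $X$ and the labeled outliers have law $P_1$.

**Theorem 3.** *If the entries of $(\mathcal D_0,X)$ are exchangeable given $\mathcal D_1$, the output of Algorithm 2 satisfies $\mathbb P[\hat u\le\alpha]\le\alpha$ for all $\alpha\in(0,1)$. Under every i.i.d. alternative and for every $k\le n_0$,*
$$\mathbb P[\hat u>\alpha_k]\le C(4k)^{k-1}(\log 2M)^{k+1}\,M^{1/k}\Big(\beta_k^*+\frac1{n_1+1}\Big),$$
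*where $C$ is an absolute constant.*

The oracle here works at the same level as $\hat u$. For fixed $k$, the multiplier is $M^{1/k+o(1)}$, uniformly over both distributions and both sample sizes.

### 3.2 Lower bounds with independent data

The worst case in Theorem 1 involves sampling without replacement. The next result shows that the exponent is the same for independent data.

**Theorem 4.** *Let $n_0\ge k$, $M\ge k+1$ and $\beta\in[0,1]$. For every test valid at level $\alpha_k$, there is an i.i.d. alternative with $\beta_k^*\le\beta$ under which the type-II error is at least*
$$c_k\min\Big\{1,\ M^{1/k}\Big(\beta+\frac1{n_1+1}\Big)\Big\},$$
*where $c_k>0$ depends only on $k$. Moreover:*

*(a) For $\beta=0$, the alternative can be taken separable.*

*(b) The bound without the term $1/(n_1+1)$ holds even if $P_1$ is known to the test.*

*(c) If validity is required only for i.i.d. inliers and independent i.i.d. labeled outliers, all these conclusions hold with $M^{1/a}$ in place of $M^{1/k}$, where $a=\lfloor ek\rfloor$, provided $n_0\ge a$ and $M\ge a+1$.*

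For fixed $k$, Theorem 3 is therefore optimal up to a power of $\log M$. For separable i.i.d. data, Theorems 2(a) and 4(a) match up to constants depending only on $k$. Part (b) shows that unlimited labeled outliers do not remove the factor $M^{1/k}$ when the oracle itself makes errors.

## 4 Discussion

A large toolbox does not threaten conformal validity, but at small significance levels it has a polynomial worst-case cost in type-II error. The two calibration samples affect this cost differently. Labeled outliers reduce the term $1/(n_1+1)$. At a fixed level, additional inliers increase $k$ and so reduce the exponent of $M$.

Several questions remain. First, Theorem 3 identifies the exponent, but its constants are large, and we do not know which of its logarithmic factors are necessary. We have not evaluated Algorithm 2 empirically. Second, for tests valid only under i.i.d. sampling, we have only located the exponent between $1/\lfloor ek\rfloor$ and $1/k$. Finally, our results concern one test point at a time. P-values that share calibration data are dependent, so false discovery rate control would need a further argument, such as the conditional calibration used in [3].

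## References

1. V. Vovk, A. Gammerman and G. Shafer. *Algorithmic Learning in a Random World*. Springer, 2005.
2. S. Bates, E. Candès, L. Lei, Y. Romano and M. Sesia. Testing for outliers with conformal p-values. *Ann. Statist.* 51, 2023.
3. Z. Liang, M. Sesia and W. Sun. Integrative conformal p-values for powerful out-of-distribution testing with labeled outliers. arXiv:2208.11111.
4. T. Bai and Y. Jin. Optimized conformal selection. arXiv:2411.17983.
5. Y. Huo, X. Wu, C. Zou and H. Ren. Unified conformalized multiple testing with full data efficiency. arXiv:2508.12085.
6. Y. Yang and A. K. Kuchibhotla. Selection and aggregation of conformal prediction sets. *J. Amer. Statist. Assoc.*, 2024.
7. R. Liang, W. Zhu and R. F. Barber. Conformal prediction after data-dependent model selection. arXiv:2408.07066.
8. M. M. Kalan and S. Kpotufe. Distribution-free rates in Neyman–Pearson classification. arXiv:2402.09560.
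9. D. Haussler, N. Littlestone and M. Warmuth. Predicting {0,1}-functions on randomly drawn points. *Inform. Comput.* 115, 1994.
10. D. Helmbold, N. Littlestone and P. Long. Apple tasting. *Inform. Comput.* 161, 2000.
11. R. J. Tibshirani, R. F. Barber and A. Ramdas. Conformal prediction through the lens of hypothesis testing: universality, impossibility, and optimality. arXiv:2608.27310.
12. P. Frankl. The shifting technique in extremal set theory. *Surveys in Combinatorics*, 1987.
13. L. Lovász. *Combinatorial Problems and Exercises*, Problem 13.31. North-Holland, 1979.
14. B. Bollobás and T. Eccles. Partial shadows of set systems. *Combin. Probab. Comput.* 24, 2015.
15. M. Fitch. Kruskal–Katona type problem. Preprint, 2018.
16. T.-W. Chao and H.-H. H. Yu. Tight bound and structural theorem for joints. Preprint, 2023.
17. D. A. S. Fraser. Sequentially determined statistically equivalent blocks. *Ann. Math. Statist.* 22, 1951.
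18. V. Vovk and R. Wang. Combining p-values via averaging. *Biometrika* 107, 2020.
19. M. Herbster and M. Warmuth. Tracking the best expert. *Machine Learning* 32, 1998.

## A1 Mathematical proofs

### A1.1 The minimax test

For a family $\mathcal F$ of $r$-subsets of $[N]=\{1,\dots,N\}$, let $d_{\mathcal F}(B)$ be the number of members containing the $(r-1)$-set $B$. Define the total excess degree
$$e_k(\mathcal F)=\sum_B\big(d_{\mathcal F}(B)-k\big)_+.$$

**Lemma A1.** *For every integer $k\ge1$, the maximum of $e_k(\mathcal F)/|\mathcal F|$ over families with $1\le|\mathcal F|\le M$ equals $\Lambda_k$.*

*Proof.* For $i<j$, the $(i,j)$-shift replaces each $T\in\mathcal F$ that contains $j$ but not $i$ by $T-j+i$, unless that set is already present. It preserves $|\mathcal F|$, and it preserves the degree of every $B$ containing both or neither of $i,j$.

The other sets $B$ come in pairs $A+i$ and $A+j$. Put
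$$U=\{z\notin A+i+j:A+i+z\in\mathcal F\},\qquad V=\{z\notin A+i+j:A+j+z\in\mathcal F\},$$
and let $t$ be the indicator that $A+i+j\in\mathcal F$. The shift changes the pair of degrees from $(t+|U|,\,t+|V|)$ to $(t+|U\cup V|,\,t+|U\cap V|)$. Since $d\mapsto(d-k)_+$ is convex, $e_k$ does not decrease.

Every nontrivial shift decreases the sum of all elements of all members. We may therefore restrict attention to *shifted* families, which are closed under replacing an element by a smaller non-element.

Given $T$, list its complement as $y_1<\dots<y_{n_0}$ and set
$$\lambda_i(T)=|\{x\in T:x>y_i\}|=r+i-y_i.$$
This is a bijection from the $r$-sets onto $\mathcal Y$. Replacing an element of $T$ by a smaller non-element decreases $\lambda$ coordinatewise. Conversely, any coordinatewise decrease is a sequence of unit decreases within $\mathcal Y$, each of which replaces some $y_i+1\in T$ by $y_i$. Thus shifted families correspond exactly to ideals.

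In a shifted family, the points $x$ with $B+x\in\mathcal F$ form an initial segment of $[N]\setminus B$. Hence $(d_{\mathcal F}(B)-k)_+$ counts those $x$ that lie above at least $k$ points outside $B+x$. Summing over $B$ gives $e_k(\mathcal F)=\sum_{T\in\mathcal F}\lambda_k(T)$. ∎

*Proof of Theorem 1.*

**Step 1: Validity.** Under the null, given $Z$ and $\mathcal D_1$, the point $X$ is uniform on the $n_0+1$ points of $Z\setminus\mathcal D_1$. Constraint (1) with $B=\mathcal D_1$ bounds the rejection probability by $\alpha_k$.

**Step 2: Upper bound.** Under a separable alternative, $T=\mathcal D_1+X$ belongs to $\mathcal F$, and $X$ is uniform on $T$ given $Z$ and $T$. It suffices to show that the value of the linear program is at most $\Lambda_k$.

By the minimax theorem, that value is
$$\max_p\min_w\sum_{T\in\mathcal F}p_T\sum_{x\in T}\big(1-w(T,x)\big),$$
where $p$ ranges over probability vectors on $\mathcal F$. Fix $p$. For each $B$, set $w(B+x,x)=1$ for the $k$ members containing $B$ with the largest $p$, or for all of them if there are fewer. Set the other weights to zero. With $\mathcal F_t=\{T:p_T>t\}$, the resulting cost is
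$$\int_0^\infty e_k(\mathcal F_t)\,dt\le\Lambda_k\int_0^\infty|\mathcal F_t|\,dt=\Lambda_k,$$
by Lemma A1.

**Step 3: Lower bound.** Take a maximizing family $\mathcal F$ in Lemma A1 and list it as $T_1,\dots,T_M$, with repetitions if needed. Give $z\in[N]$ the scores $s_m(z)=\mathbb 1[z\notin T_m]+z/(2N)$.

For $T\in\mathcal F$, let $(\mathcal D_1,X)$ and $\mathcal D_0$ be independent uniform orderings of $T$ and its complement. This alternative is separable. For any valid test, let $w(T,x)$ be its rejection probability under this alternative given $X=x$.

For an $(r-1)$-set $B$, consider the null in which $\mathcal D_1$ and $(\mathcal D_0,X)$ are independent uniform orderings of $B$ and its complement. Given $X=x$, the data have the same law as under the alternative $B+x$. Validity therefore implies (1), and so
$$\sum_{T\in\mathcal F}\sum_{x\in T}\big(1-w(T,x)\big)\ge e_k(\mathcal F)=|\mathcal F|\Lambda_k.$$
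Some $T$ thus gives type-II error at least $\Lambda_k/r$. ∎

### A1.2 The required number of labeled outliers

We use the following theorem [13]. If a family of $(j+1)$-sets has $\binom{x}{j+1}$ members, for real $x\ge j+1$, then at least $\binom xj$ distinct $j$-sets are contained in its members.

**Lemma A2.** *Let $I$ be an ideal with $|I|\le M$, and let $j\le n_0$. Divide $I$ into groups according to the tail $(\lambda_{j+1},\lambda_{j+2},\dots)$. Then:*

*(i) every $\lambda\in I$ has $\lambda_j\le b_j(M)$;*

*(ii) the average of $\lambda_j-\lambda_{j+1}$ over a group $G$ is at most $b_j(|G|)/(j+1)$;*

*(iii) every group with $\lambda_{j+1}\ge1$ has at most $M/2$ members.*

*Proof.* For (i), the ideal contains all $\binom{\lambda_j+j}{j}$ diagrams inside the $j\times\lambda_j$ rectangle. For (iii), setting the tail to zero maps the group injectively into a different group.

For (ii), put $\nu_i=\lambda_i-\lambda_{j+1}$ for $i\le j$. As $\lambda$ ranges over $G$, these form a downward closed set of nonincreasing, nonnegative $j$-tuples. Encode $\nu$ by the $j$-set $\{\nu_i+j+1-i:i\le j\}$, whose minimum is $\nu_j+1$.

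Adjoining any of $1,\dots,\nu_j$ to this code gives a $(j+1)$-set, and we obtain $S=\sum_{G}\nu_j$ distinct sets in this way. Each $j$-subset of such a set is, after sorting, coordinatewise at most the original code. It is therefore the code of a member of $G$.

If $S=0$ there is nothing to prove. Otherwise, write $S=\binom{x}{j+1}$ and $c=b_j(|G|)$. The cited theorem gives $\binom xj\le|G|=\binom{c+j}{j}$, so $x\le c+j$. Hence $S\le\binom{c+j}{j+1}=|G|c/(j+1)$. ∎

*Proof of Theorem 2.*

**(a)** The diagrams inside an $a\times b$ rectangle form an ideal of size $\binom{a+b}{a}$. For a uniform member, the gaps $(b-\lambda_1,\lambda_1-\lambda_2,\dots,\lambda_a)$ form a uniform composition of $b$ into $a+1$ nonnegative parts. Thus $\lambda_k$ has mean $b(a-k+1)/(a+1)$, which proves the lower bound. The bound $\Lambda_k\le b_k(M)$ is Lemma A2(i).

Let $t_j=\min\{r,\lfloor b_j(M)\rfloor\}$ for $j\le n_0$, and $t_j=0$ otherwise. By definition,
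$$\frac{t_j}{j+1}\le\frac{\Lambda_k^\square}{j-k+1}\qquad(j\ge k).$$
On any ideal of size at most $M$ we have $\lambda_j\le t_j$. Also, the average of $\lambda_j-\lambda_{j+1}$ is at most $2t_j/(j+1)$. This is immediate if $t_j=0$. Otherwise it follows from Lemma A2(ii), because $|G|\le\min\{M,\binom{r+j}{j}\}$ gives $b_j(|G|)\le\min\{b_j(M),r\}\le2t_j$. Averaging the identity $\lambda_k=\sum_{j=k}^{2k-2}(\lambda_j-\lambda_{j+1})+\lambda_{2k-1}$ now yields
$$\Lambda_k\le2\Lambda_k^\square\sum_{i=1}^{k-1}\frac1i+2\Lambda_k^\square\le(4+2\log k)\Lambda_k^\square.$$

**(b)** The lower bound is the rectangle with $a=k$. For $k=1$, two distinct $r$-sets share at most one $(r-1)$-subset. Hence
$$e_1(\mathcal F)\le\sum_B\binom{d_{\mathcal F}(B)}2\le\binom{|\mathcal F|}2,$$
and $\Lambda_1\le(M-1)/2=b_1(M)/2$.

For general $k$, apply Lemma A2 with $j=k$. On the group with zero tail, the average of $\lambda_k$ is at most $b_k(M)/(k+1)$. On every other group it is at most
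$$b_{k+1}(M)+\frac{b_k(M/2)}{k+1}.$$
By (2), the ratio of the second bound to the first tends to $2^{-1/k}<1$ as $M\to\infty$. This ratio depends only on $k$ and $M$, so the first bound holds on every group once $M\ge M_0(k)$.

**(c)** Let $\ell=\lceil\gamma\rceil$. By Lemma A2(i) and (2), $\Lambda_j\le b_j(M)=o(r)$ for each fixed $j\ge\ell$. This settles the case $k\ge\ell$.

If $k<\ell$, then for every $d\ge0$,
$$(d-k)_+\le(1-k/\ell)\,d+(k/\ell)(d-\ell)_+.$$
Since $\sum_Bd_{\mathcal F}(B)=r|\mathcal F|$, Lemma A1 gives $\Lambda_k\le(1-k/\ell)r+o(r)$. Conversely, $\binom{r+\ell-1}{\ell-1}\le(r+1)^{\ell-1}\le M$ eventually. The rectangle with $a=\ell-1$ and $b=r$ then gives $\Lambda_k\ge(1-k/\ell)r$. ∎

### A1.3 The oracle inequality

The next lemma is a weighted form, with a looser constant, of the harmonic mean bound in [18].

**Lemma A3.** *Suppose positive random variables $p_1,\dots,p_M$ satisfy $\mathbb P[p_m\le t]\le\kappa t$ for all $t>0$. For a fixed probability vector $\pi$, let $h=(\sum_m\pi_m/p_m)^{-1}$. Then $\mathbb P[h\le t]\le2\kappa t\log(2eM)$.*

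*Proof.* Let $\epsilon=\mathbb P[h\le t]>0$. Let $A$ be the event that $h\le t$ and all $p_m>\epsilon/(2M\kappa)$. A union bound gives $\epsilon/2\le\mathbb P[A]\le\epsilon$. Therefore
$$\frac{\epsilon}{2t}\le\sum_m\pi_m\,\mathbb E\Big[\frac{\mathbb 1_A}{p_m}\Big]\le\int_0^{2M\kappa/\epsilon}\min\Big\{\epsilon,\frac\kappa u\Big\}\,du=\kappa\log(2eM).\qquad∎$$

*Proof of Theorem 3.* If Algorithm 2 is continued until no points remain, its removal order depends only on $\mathcal D_1$ and the unordered set $\mathcal D_0+X$. Under the null, the position of $X$ is thus uniform, which proves validity.

For the power bound, let $*$ denote the oracle's model. Let $V_1\ge\dots\ge V_k$ be the $k$ largest values of $v_*$ on $\mathcal D_0$.

**Step 1: Run the algorithm without the test point.** Let $y_1,\dots,y_k$ be the first points removed from $\mathcal D_0$ alone. In this proof, $\pi^i$ and $h_i$ refer to that run. Put $\eta=\min_{i\le k}h_i(y_i)$.

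Each $\pi^i$ is a probability vector with entries at least $1/(2M)$. Hence $h_i(y_i)\le2Mv_*(y_i)$. The update rule also gives
$$1\ge\pi_*^{k+1}\ge\frac1M\prod_{i=1}^k\frac{h_i(y_i)}{2v_*(y_i)}.$$
Since the $y_i$ are distinct,
$$\eta\le2\min\big\{MV_k,\ (MV_1\cdots V_k)^{1/k}\big\}\le2M^{1/k}\prod_{i=1}^k a_i,\tag{A1}$$
where $a_i=\min\{V_i^{1/k},MV_k^{1/k}\}$. For the last inequality, either $a_i=V_i^{1/k}$ for every $i$, or the product of the $a_i$ is at least $MV_k$.

**Step 2: Add the test point.** If $\hat u>\alpha_k$, induction shows that the actual run first removes $y_1,\dots,y_k$. Thus $h_i(X)\le h_i(y_i)$ for every $i\le k$. Define
$$U_{m,j}=\mathbb P[v_m(X)\le j/r\mid\mathcal D_1],\qquad\kappa=\max_{m\le M,\ 1\le j\le r}\frac{rU_{m,j}}j.$$
Apply Lemma A3 conditionally on $(\mathcal D_0,\mathcal D_1)$, at an index $i$ attaining $\eta$. This gives
$$\mathbb P[\hat u>\alpha_k\mid\mathcal D_0,\mathcal D_1]\le2\kappa\eta\log(2eM).\tag{A2}$$

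**Step 3: Average over the inliers.** In this step everything is conditional on $\mathcal D_1$. Put $\bar v=\mathbb E[V_k]$ and $q(t)=\min\{1,\,n_0P_0[v_*>t]\}$. A union bound over distinct inliers, using only the indices with $q(t_i)<1$, gives
$$\mathbb P[V_1>t_1,\dots,V_k>t_k]\le\prod_{i=1}^kq(t_i).$$
In the other direction, $\binom{n_0}{k}\ge(n_0/k)^k$ and $(1-1/n_0)^{n_0-1}\ge1/e$ give
$$\mathbb P[V_k>t]\ge\mathbb P\big[\mathrm{Bin}(n_0,q(t)/n_0)=k\big]\ge\frac{q(t)^k}{ek^k}.$$
Hence $\int_0^\infty q(t)^k\,dt\le ek^k\bar v$.

The product $\prod_i a_i$ is $2^k$ times the volume of the box $\prod_i(a_i/2,a_i)$. Every $u$ in this box satisfies $V_i>u_i^k$ for all $i$ and belongs to
$$\Omega=\{u\in(0,\infty)^k:\max_iu_i\le2M\min_iu_i\}.$$
By Tonelli's theorem and the arithmetic–geometric mean inequality,
$$\mathbb E\prod_ia_i\le2^k\int_\Omega\prod_iq(u_i^k)\,du\le\frac{2^k}k\sum_{i=1}^k\int_\Omega u_i^k\,q(u_i^k)^k\prod_{l=1}^k\frac{du_l}{u_l}.$$
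For fixed $u_i$, each other coordinate ranges over a set of $du/u$-measure at most $2\log 2M$. Substituting $t=u_i^k$ therefore gives
$$\mathbb E\prod_ia_i\le\frac{2^k(2\log2M)^{k-1}}k\int_0^\infty q(t)^k\,dt\le2e(4k\log2M)^{k-1}\bar v.\tag{A3}$$

**Step 4: Average over the labeled outliers.** Combining (A1)–(A3),
$$\mathbb P[\hat u>\alpha_k]\le8e\log(2eM)(4k\log2M)^{k-1}M^{1/k}\,\mathbb E[\kappa\bar v].$$

Let $g(z)$ be the probability that $s_*(z)$ exceeds the $k$-th lowest inlier score. Then $r\bar v=1+\sum_{z\in\mathcal D_1}g(z)$. The summands are independent, lie in $[0,1]$ and have mean $\beta_k^*$. Hence $\mathbb E[(r\bar v)^2]\le2(1+n_1\beta_k^*)^2$, and
$$\|\bar v\|_2\le\sqrt2\,(\beta_k^*+1/r).$$

For $j<r$, the variable $U_{m,j}$ is distributed as the $j$-th order statistic of $n_1$ uniforms, and $U_{m,r}=1$. So $U_{m,j}$ has the law of $\Gamma_j/\Gamma_r$, where $\Gamma_j$ is the sum of the first $j$ terms of a sequence of independent standard exponentials. This ratio is independent of $\Gamma_r$, which has mean $r$. Jensen's inequality then gives $\mathbb Ee^{rU_{m,j}/2}\le\mathbb Ee^{\Gamma_j/2}=2^j$. Consequently,
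$$\mathbb P[\kappa>u]\le\min\Big\{1,\ M\sum_{j\ge1}(2e^{-u/2})^j\Big\}\le4Me^{-u/2}.$$
Thus $\|\kappa\|_2\le2\log(4M)+2\sqrt2$. The Cauchy–Schwarz inequality completes the proof. ∎

### A1.4 Lower bounds with independent data

*Proof of Theorem 4.* Set $a=k$, except in part (c), where $a=\lfloor ek\rfloor$. Let $b=\lfloor b_a(M)\rfloor\ge1$. Then $M<\binom{b+1+a}{a}\le(3b)^a$, so $b\ge M^{1/a}/3$.

**Step 1: Construction.** The sample space consists of $a+b$ *cells* and two further points, called "in" and "out". For each $a$-set $J$ of cells, the toolbox contains the score that equals 1 on $J\cup\{\mathrm{in}\}$ and 0 elsewhere. Models are repeated if needed.

For a set $A$ of $a$ or $a+1$ cells, define probability distributions
$$P_0^A\propto\sum_{c\in A}\delta_c+(n_0-a)\delta_{\rm in},\qquad P_1^A\propto\sum_{\text{cells }c\notin A}\delta_c+r\,\delta_{\rm out}.$$
Fix a test. For $|J|=a$ and a cell $c\notin J$, let $\rho(J,c)$ be its rejection probability when $X=c$ and $\mathcal D_0,\mathcal D_1$ are independent i.i.d. samples from $P_0^J$ and $P_1^{J+c}$.

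**Step 2: Consequence of validity.** We claim that every $(a+1)$-set $K$ of cells satisfies
$$\frac1{a+1}\sum_{c\in K}\big(1-\rho(K-c,c)\big)\ge\theta,\tag{A4}$$
where $\theta>0$ depends only on $k$. In both nulls below, $\mathcal D_1$ is an independent i.i.d. sample from $P_1^K$.

Suppose first that the test is valid under exchangeability and $a=k$. Let $(\mathcal D_0,X)$ be a uniform arrangement of the cells of $K$ and $n_0-k$ copies of "in". Let $\rho'(c)$ be the rejection probability given $X=c$. Validity gives $\sum_{c\in K}(1-\rho'(c))\ge1$.

Given $X=c$, the list $\mathcal D_0$ has the law of an i.i.d. sample from $P_0^{K-c}$, conditioned on containing each cell of $K-c$ exactly once. The conditioning event has probability
$$\prod_{i=0}^{k-1}\Big(1-\frac i{n_0}\Big)\cdot\Big(1-\frac k{n_0}\Big)^{n_0-k}\ge\frac{k!}{k^k}e^{-k}\ge e^{-2k},$$
with $0^0=1$. Thus $1-\rho(K-c,c)\ge e^{-2k}(1-\rho'(c))$, and (A4) holds with $\theta=e^{-2k}/(k+1)$.

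For part (c), let $(\mathcal D_0,X)$ be i.i.d. from $P_0^K$. For $c\in K$, the event that $X=c$ and $\mathcal D_0$ avoids $c$ has probability at least $1/(e(n_0+1))$. Given this event, $\mathcal D_0$ is i.i.d. from $P_0^{K-c}$. Validity gives $\sum_{c\in K}\rho(K-c,c)\le ek$, so (A4) holds with $\theta=1-ek/(a+1)>0$.

**Step 3: A perfect oracle.** The alternative $(P_0^J,P_1^J)$ is separable. For a cell $c\notin J$, the event that $X=c$ and $\mathcal D_1$ avoids $c$ has probability at least $1/(e(b+r))$. Given this event, $\mathcal D_1$ is i.i.d. from $P_1^{J+c}$. The type-II error is therefore at least
$$\frac1{e(b+r)}\sum_{c\notin J}\big(1-\rho(J,c)\big).$$
By (A4), the average of this quantity over $J$ is at least $\theta b/(e(b+r))\ge(\theta/2e)\min\{1,b/r\}$. This proves (a).

**Step 4: A known outlier distribution.** Replace every $P_1^A$ by a single law that puts mass $p=\min\{\beta/a,\,1/(a+b)\}$ on each cell and the rest on "out". Step 2 is unchanged. With inlier law $P_0^J$, model $J$ can miss $X$ only if $X\in J$, so $\beta_k^*\le ap\le\beta$. By (A4), the type-II error of the test, averaged over $J$, is at least
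$$\theta bp\ge\frac{\theta}{a+1}\min\{1,b\beta\}.$$
This proves (b).

Taking the larger of the bounds in Steps 3 and 4, and using $b\ge M^{1/a}/3$, gives the main inequality and part (c). ∎
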